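# Maximum Regularized Likelihood Estimators: A Short Proof of the General Prediction Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang and Lederer bound the Kullback-Leibler loss of maximum regularized likelihood estimators (MRLEs) whose regularizers are positive homogeneous but possibly non-convex, non-symmetric, and infinite. In this paper, we prove their theorem in a few lines by moving the noise into the regularizer. The MRLE turns out to minimize the *population* loss plus a tilted regularizer. The tuning condition makes that regularizer non-negative, and the tilt cancels under symmetrization. The proof needs no auxiliary lemma, no case distinction, and no definiteness of the regularizer.

## 1. Introduction

### 1.1 Overview

Regularized likelihood methods can predict well even when their parameters are poorly identified. A general expression of this fact is Theorem 1 of Zhuang & Lederer (2018). It states that once the tuning parameter $r$ dominates the noise, an MRLE with regularizer $u$ has Kullback-Leibler loss at most $ru(\Lambda^*)+ru(-\Lambda^*)$, where $\Lambda^*$ is the true parameter.

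Our aim is a simpler proof of this theorem in its full generality. We start from the observation that the bound does not change when a linear function is subtracted from $ru$. The noise enters the theorem through a linear function, so we can absorb it into the regularizer at no cost. What remains is a noise-free minimization problem, in which we compare the estimator with the true parameter.

Section 2 contains the setting and the theorem, Section 3 two examples, and Section 4 a short discussion. The theorem is proved in Appendix A and the statements about the examples in Appendix B.

### 1.2 Related Literature

Bounds that are linear in the tuning parameter, known as "slow rate bounds" or "penalty bounds," are commonly derived in one of two ways. The first rearranges the optimality of the estimator into a basic inequality (Bühlmann & van de Geer, 2011) and then applies norm duality and the triangle inequality. Short versions are in Koltchinskii et al. (2011, Theorem 1) and Lederer et al. (2019, Section 3). The second starts from the Karush-Kuhn-Tucker conditions of a convex program, as in Huang & Zhang (2012, Lemma 1). These arguments are tied to convex regularizers and therefore do not give the theorem considered here.

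The closest work, and the only earlier proof of the full theorem that we know of, is Appendix A of Zhuang & Lederer (2018). It follows the first route but avoids the triangle inequality by splitting the noise term and applying a generalized Hölder inequality to each part.

Our ingredients are classical. Viewing a subgradient as a linear tilt that makes a given point a minimizer is standard in convex analysis (Rockafellar, 1970, Section 23). The rescaling in our first step is the idea behind the polar of a gauge (Rockafellar, 1970, Section 15) and behind Lemma A1 of Zhuang & Lederer (2018). Regularizers minus linear terms appear as Bregman distances in inverse problems (Burger & Osher, 2004), and the sum of population loss and untilted regularizer is studied by van de Geer & Wainwright (2017). We use no result from these works.

### 1.3 Our Contribution

We reduce the theorem to two facts about a single function $v$: it is non-negative, and the MRLE minimizes the Kullback-Leibler loss plus $v$. This reduction replaces both the Hölder-type lemma and the manipulation of a basic inequality. It also explains why the bound contains $u(\Lambda^*)+u(-\Lambda^*)$. As a complement, we give an example in which every inequality in our final chain is an equality.

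## 2. General Theory

We first describe the models and estimators. Let $\mathcal L$ be a subset of a real Hilbert space $\mathcal H$, let $f_\Lambda$, $\Lambda\in\mathcal L$, be densities, and let $X\sim f_{\Lambda^*}$ for some $\Lambda^*\in\mathcal L$. The empirical and population Kullback-Leibler losses are

$$
\widehat d(\Lambda):=\log\frac{f_{\Lambda^*}(X)}{f_\Lambda(X)},\qquad d(\Lambda):=\mathbb E_{\Lambda^*}\widehat d(\Lambda).
$$

In particular, $d(\Lambda^*)=0$. The regularizer is a function $u:\mathcal H\to[0,\infty]$ with

$$
u(t\Lambda)=t\,u(\Lambda)\qquad(\Lambda\neq0,\ t>0),\tag{1}
$$

and its dual is

$$
\tilde u(g):=\sup\{\langle g,\Lambda\rangle\mid\Lambda\in\mathcal H,\ u(\Lambda)\le1\}.
$$

Given $r>0$, an MRLE is any minimizer $\widehat\Lambda$ of $-\log f_\Lambda(X)+ru(\Lambda)$ over $\mathcal L$. Since $\log f_{\Lambda^*}(X)$ does not depend on $\Lambda$, this means that

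$$
\widehat\Lambda\ \text{ minimizes }\ \widehat d+ru\ \text{ over }\mathcal L.\tag{2}
$$

The noise is represented by any subgradient $g\in\mathcal H$ of $d-\widehat d$ at $\widehat\Lambda$, written $\nabla(d-\widehat d)_{\widehat\Lambda}$ by Zhuang & Lederer (2018). By definition, $(d-\widehat d)(\Lambda)\ge(d-\widehat d)(\widehat\Lambda)+\langle g,\Lambda-\widehat\Lambda\rangle$ for all $\Lambda\in\mathcal L$, that is,

$$
\widehat\Lambda\ \text{ minimizes }\ d-\widehat d-\langle g,\cdot\rangle\ \text{ over }\mathcal L.\tag{3}
$$

We take $d$ and $\widehat d$ to be real-valued, which loses no generality. Both vanish at $\Lambda^*$, a subgradient at $\widehat\Lambda$ presupposes that both are finite there, and parameters with infinite values can be deleted from $\mathcal L$.

**Theorem 1 (oracle inequality; Zhuang & Lederer, 2018).** *If $r\ge\tilde u(g)$, then*

$$
d(\widehat\Lambda)\le ru(\Lambda^*)+ru(-\Lambda^*).
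$$

This is the original statement, with the same threshold and constants, for every minimizer and every subgradient. The original setting also requires that $u$ vanishes only at the origin and that $\mathcal L$ and $d-\widehat d$ are convex. The first requirement is unnecessary, and the convexity serves only to supply subgradients.

The proof rests on the *tilted regularizer*

$$
v:=ru-\langle g,\cdot\rangle.
$$

The tuning condition gives $v\ge0$. The objectives in (2) and (3) add up to $d+v$. Finally, $v(\Lambda)+v(-\Lambda)=ru(\Lambda)+ru(-\Lambda)$ whatever the noise is. These observations replace the steps of the original proof as follows.

| Original proof | Present proof |
|---|---|
| A Hölder-type lemma, treating $u=0$, $0<u<\infty$, and $u=\infty$ separately and using definiteness and a convention for $0\cdot\infty$ | One rescaling, without cases |
| Two inequalities rearranged and combined into an enhanced basic inequality | A common minimizer of two functions minimizes their sum |
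| The noise term split and bounded twice, the multiples of $u(\widehat\Lambda)$ collected, and the tuning condition applied twice | Two non-negative terms are added, and the noise cancels |

Moreover, no value of $u$ is ever subtracted, so infinite values of the regularizer need no separate attention.

## 3. Examples

We now identify the tilt in the standard applications and then show that the proof has no slack. Neither example is needed for Theorem 1.

### 3.1 Exponential Families

Consider densities $f_\Lambda(x)=\exp(\langle\Lambda,T(x)\rangle-a(\Lambda))$ with respect to a fixed measure, where $\mathcal H$ is finite-dimensional and $T(X)$ is integrable.

**Lemma 1 (exponential families).** *The vector $g=T(X)-\mathbb E_{\Lambda^*}T(X)$ satisfies (3). Hence, the bound of Theorem 1 holds whenever $r\ge\tilde u\big(T(X)-\mathbb E_{\Lambda^*}T(X)\big)$.*

After conditioning on the covariates, this covers the three model classes in Lemmas 1–3 of Zhuang & Lederer (2018): array normal tensor regression, generalized linear tensor regression with canonical link, and exponential trace models. Since $\mathcal L$ is arbitrary, non-convex sets of low-rank tensors are included.

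### 3.2 Logistic Regression with a Non-convex Regularizer

Let $y^1,y^2\in\{0,1\}$ be independent, each with log-odds $\Lambda_1-\Lambda_2$. Let $\mathcal L\subset\mathbb R^2$ be the segment from $(1,0)$ to $(0,1)$, and set

$$
\Lambda^*:=(1,0),\qquad u(\Lambda):=\big(|\Lambda_1|^{1/2}+|\Lambda_2|^{1/2}\big)^2,\qquad\tau:=\tanh(1/2)\approx0.46.
$$

This model meets all the assumptions of Zhuang & Lederer (2018). We take $g$ from Lemma 1.

**Lemma 2 (equality case).** *Let $r\ge1/4$. On the event $y^1+y^2=1$, which has probability $2e/(1+e)^2\approx0.39$, the point $\widehat\Lambda=(0,1)$ is one of the MRLEs, and*

$$
\tilde u(g)=\tau,\qquad d(\widehat\Lambda)=2\tau,\qquad ru(\Lambda^*)+ru(-\Lambda^*)=2r.
$$

The bound is thus attained at $r=\tau$ and fails for every $r\in[1/4,\tau)$. Neither the constant nor the threshold in Theorem 1 can be lowered.

The example also shows why the usual argument for norms does not suffice. That argument passes through the quantity $\tilde u(g)\,u(\widehat\Lambda-\Lambda^*)+ru(\Lambda^*)-ru(\widehat\Lambda)$. Here this equals $4\tau$, which is twice the bound at $r=\tau$.

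## 4. Discussion

We have derived the prediction bound for MRLEs from a noise-free problem with a tilted regularizer. The original proof is already elementary, and ours draws on the same three hypotheses: optimality, the subgradient property, and homogeneity. The simplification comes from the tilt, which leaves no noise term to estimate.

The argument also works for any comparison point. Replacing $\Lambda^*$ by $\Lambda\in\mathcal L$ in the last display of Appendix A and keeping the term $d(\Lambda)$ gives, under the same tuning condition,

$$
d(\widehat\Lambda)\le\inf_{\Lambda\in\mathcal L}\big\{d(\Lambda)+ru(\Lambda)+ru(-\Lambda)\big\}.
$$

This is the form obtained by Koltchinskii et al. (2011, Theorem 1) for trace regression with the nuclear norm.

## Appendix A. Proof of Theorem 1

*Proof of Theorem 1.* Set $v:=ru-\langle g,\cdot\rangle$ on $\mathcal H$. We first check that $v\ge0$ and then add the two objectives.

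*Step 1: (Non-negativity)* If $v(\Lambda)<0$, then $\Lambda\ne0$ and $ru(\Lambda)<s<\langle g,\Lambda\rangle$ for some $s>0$. By (1), the point $\Lambda':=r\Lambda/s$ has $u(\Lambda')<1$ and $\langle g,\Lambda'\rangle>r$, which contradicts $\tilde u(g)\le r$.

*Step 2: (Noise-free Objective)* By (2) and (3), $\widehat\Lambda$ minimizes both $\widehat d+ru$ and $d-\widehat d-\langle g,\cdot\rangle$ over $\mathcal L$, and hence their sum $d+v$. Since $v\ge0$ and $d(\Lambda^*)=0$,

$$
d(\widehat\Lambda)\ \le\ d(\widehat\Lambda)+v(\widehat\Lambda)\ \le\ v(\Lambda^*)\ \le\ v(\Lambda^*)+v(-\Lambda^*)\ =\ ru(\Lambda^*)+ru(-\Lambda^*).\qquad\square
$$

## Appendix B. Proof of Example Results

*Proof of Lemma 1.* We have $\widehat d(\Lambda)=\langle\Lambda^*-\Lambda,T(X)\rangle-a(\Lambda^*)+a(\Lambda)$. Subtracting this from its expectation gives

$$
d(\Lambda)-\widehat d(\Lambda)=\langle g,\Lambda-\Lambda^*\rangle.\tag{4}
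$$

The function in (3) is therefore constant, and Theorem 1 applies. $\square$

*Proof of Lemma 2.* We work on the event $y^1+y^2=1$ and compute the noise, the estimator, and the loss in turn.

*Step 1.* The model is an exponential family with $T=(y^1+y^2)\cdot(1,-1)$. Since $\mathbb E_{\Lambda^*}(y^1+y^2)=2e/(1+e)=1+\tau$, we find $g=(-\tau,\tau)$. The set $\{u\le1\}$ contains $(0,1)$ and lies in the $\ell_1$-unit ball, so $\tilde u(g)=\tau$.

*Step 2.* Write $\Lambda=\big((1+\theta)/2,(1-\theta)/2\big)$ with $\theta\in[-1,1]$. Then $u(\Lambda)=1+\sqrt{1-\theta^2}$, and the likelihood equals $e^\theta/(1+e^\theta)^2=1/\big(4\cosh^2(\theta/2)\big)$. Using $\tanh x\le x$ for $x\ge0$, we get

$$
\widehat d(\Lambda)=2\log\frac{\cosh(\theta/2)}{\cosh(1/2)}=-\int_{|\theta|}^1\tanh(s/2)\,ds\ \ge\ -\frac{1-\theta^2}{4}.
$$

For $r\ge1/4$, it follows that

$$
\widehat d(\Lambda)+ru(\Lambda)\ \ge\ r+r\sqrt{1-\theta^2}-\frac{1-\theta^2}{4}\ \ge\ r,
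$$

with equality throughout at $\theta=\pm1$. Hence, $\widehat\Lambda=(0,1)$ is an MRLE.

*Step 3.* Since $\widehat d(\widehat\Lambda)=0$, Equation (4) yields $d(\widehat\Lambda)=\langle g,\widehat\Lambda-\Lambda^*\rangle=2\tau$. Finally, $u(\Lambda^*)=u(-\Lambda^*)=1$. $\square$
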